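\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,hyperref}
\usepackage[T1]{fontenc}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\mc}{\mathscr{C}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title[Degrees needed to represent continuous selections]{On the degrees needed to represent continuous selections of polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A continuous selection of finitely many polynomials is a continuous function that agrees at each point with one of them. We ask how large the degrees in a formula for such a function have to be. For generic polynomials of degree at most $d$, we show that every continuous selection is a max-min of polynomials of degree at most $d+1$. Without genericity, doubly exponential degrees can be necessary. For every large $n$, we construct a continuous selection of two polynomials of degree at most four in $n$ variables which is a max-min of polynomials, but for which every such formula has degree $2^{2^{\Omega(n)}}$, even if it is only required to hold near one critical point. The same happens for a continuous selection of $O(n)$ quadratic polynomials. For $n\ge 12$ and $d\ge 6$, we also construct a continuous selection of two polynomials of degree at most $d$ whose graph has no quantifier-free description of degree less than $(n-8)(d-5)/12$. This lower bound also holds for a connected component of a set defined by one polynomial inequality of degree at most $d$.
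\end{abstract}

\maketitle

\section{Introduction}

This paper is about formulas for {\itshape continuous selections} of real polynomials $f_1,\ldots,f_r$ in $n$ variables, that is, for continuous functions $f:\RR^n\to\RR$ with $f(x)\in\{f_1(x),\ldots,f_r(x)\}$ for all $x$. Following Guo, Jiao and Kim \cite{GJK}, we call $f$ a CSP function and the $f_i$ its {\itshape selection functions}. We consider two kinds of formulas. The first is a {\itshape max-min representation} $f=\max_i\min_j P_{ij}$ by finitely many polynomials. The second is a {\itshape description} of the graph of $f$ by sign conditions on finitely many polynomials. In both cases we put no restriction on the number of polynomials or on their coefficients, and we measure only their degree.

Continuous selections are a basic model of nonsmooth functions in optimization and critical point theory, see \cite{BKS,JP,Scholtes}. It is proved in \cite[Theorem 3.1]{GJK} that every CSP function is semi-algebraic, so a description always exists. By \cite[Corollary 4.1]{GJK}, if the selection functions are generic, then near each critical point a CSP function is a max-min of its active selection functions. For affine selection functions, such a representation holds globally and needs no genericity \cite{BKS,Ovch}. We want to know how far the two results of \cite{GJK} can be strengthened.

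The existence of a max-min representation for every CSP function is the content of the Pierce--Birkhoff conjecture \cite{BP,HI}. Mah\'e \cite{Mahe} proved it for $n\le 2$, and Lai and Lim \cite{LL} proved it for polyhedral pieces. Lai, Lim and Ren \cite{LLR} recently disproved it by a piecewise quadratic function of $30$ variables, and they report further examples in as few as five variables. This leaves the question of how large the degree must be when a representation does exist. As for descriptions, the algorithm of Basu, Pollack and Roy \cite[Theorem 10.2]{BPR} describes the connected components of a semi-algebraic set, defined in degree $d$, by polynomials of degree $d^{O(n^3)}$. In the other direction, \cite[Proposition 6]{LLR} shows that quadratic data can require degree at least three. We know of no earlier lower bound, for either kind of formula, that tends to infinity with $n$ when $d$ is fixed.

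We obtain the following results.
\begin{enumerate}[\upshape (i)]
\item For generic selection functions of degree at most $d$, every CSP function has a max-min representation of degree at most $d+1$ on the whole of $\RR^n$ (Theorem \ref{th::generic}). Thus \cite[Corollary 4.1]{GJK} becomes global once auxiliary polynomials are allowed.
\item For every large $n$, there are a polynomial $h$ of degree at most four and a polynomial $\Pi$ such that
\[
f=\max\{0,\min\{h,\Pi\}\}
\]
is a continuous selection of $\{0,h\}$, and every max-min representation of $f$ near its critical point $0$ has degree at least $2^{2^{c_0n}}$. Here $c_0>0$ is an absolute constant. There is a similar example with $O(n)$ quadratic selection functions (Theorem \ref{th::main}).
\item For $n\ge12$ and $d\ge6$, there is a continuous selection of $\{0,p\}$, with $\deg p\le d$, whose graph has no description of degree less than $(n-8)(d-5)/12$. The same is true of some connected component of $\{p>0\}$ (Corollary \ref{cor::nd}).
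\end{enumerate}
The main result is (ii). It shows that the degree in a max-min representation cannot be bounded by any singly exponential function of $n$, although the degree in a description can. Its two versions have, respectively, the smallest possible number of selection functions and the smallest possible degree.

Several ideas in the proofs are borrowed. Testing a representation on pairs of points goes back to Madden \cite{Madden}. The scaling argument in Lemma \ref{lem::scaling}, and the plan of finding two points near a degenerate locus which low-degree polynomials cannot tell apart, are taken from \cite{LLR}. The doubly exponential growth comes from the binomials of Mayr and Meyer \cite{MM}. What we add is a general way to conceal chosen variables of a quadratic system from low-degree polynomials, and a reduction which extracts a syzygy from a max-min representation. The concealment is a Weil restriction along $\tau\mapsto\tau^m$. Its use of Galois symmetry is similar in spirit to Scheiderer's use of norm forms in \cite{Scheiderer}.

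Section \ref{sec::pre} fixes the notation and states the results that we quote. Section \ref{sec::generic} treats generic selection functions. Section \ref{sec::conceal} develops the concealment of variables, which is applied to descriptions in Section \ref{sec::descr} and to max-min representations in Section \ref{sec::maxmin}. Section \ref{sec::con} concludes the paper.

\section{Preliminaries}\label{sec::pre}

We write $\mc(f_1,\ldots,f_r)$ for the set of continuous selections of $f_1,\ldots,f_r$ on $\RR^n$, and $\|\cdot\|$ for the Euclidean norm. The {\itshape sign} of a real number is $-1$, $0$ or $1$. A {\itshape critical point} of a CSP function is a point where its Clarke subdifferential contains $0$. We only use the fact that minimizers are critical points.

\subsection{Descriptions and max-min representations}

\begin{definition}
Let $\Omega\subseteq\RR^n$.
\begin{enumerate}[\upshape (i)]
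\item A {\itshape description} of a set $C\subseteq\RR^n$ on $\Omega$ is a finite set of polynomials whose signs at a point $x\in\Omega$ determine whether $x\in C$.
\item A {\itshape max-min representation} of a function $f$ on $\Omega$ is an identity
\begin{equation}\label{eq::maxmin}
f(x)=\max_{i\in I}\min_{j\in J_i}P_{ij}(x),\qquad x\in\Omega,
\end{equation}
with finitely many real polynomials $P_{ij}$.
\end{enumerate}
The {\itshape degree} of a description or of a representation is the largest degree of a polynomial in it. When $\Omega$ is not mentioned, it is the whole space.
\end{definition}

Thus $C$ has a description of degree at most $D$ exactly when it is defined by a quantifier-free formula in polynomials of degree at most $D$. By distributivity, any finite expression in $\max$ and $\min$ can be put in the form \eqref{eq::maxmin}.

\begin{theorem}[\cite{BKS,Ovch}]\label{th::affine}
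On an open convex set, a continuous selection of finitely many affine functions is a max-min of these functions.
\end{theorem}

The statement in \cite{Ovch} is for closed convex domains. The open case follows by exhaustion, since only finitely many max-min functions can be formed.

We also need Sard's theorem with parameter, see \cite[Theorem 1.10]{HP} or \cite[Theorem 2.4]{GJK}.

\begin{theorem}\label{th::sard}
Let $U$ and $X$ be open semi-algebraic sets, and let $0$ be a regular value of a semi-algebraic $C^\infty$ map $\Phi:U\times X\to\RR^l$. Then $0$ is a regular value of $\Phi(u,\cdot)$ for all $u$ in an open and dense semi-algebraic subset of $U$.
\end{theorem}

\subsection{Weights}

Suppose that each variable $x_i$ has a {\itshape weight} $\ell_i$, which is a nonnegative integer. For $t>0$, put $t\cdot x:=(t^{\ell_1}x_1,\ldots,t^{\ell_n}x_n)$. A polynomial $P$ has weight $\ell$ if $P(t\cdot x)=t^\ell P(x)$. Every polynomial is uniquely a sum of polynomials of distinct weights, which we call its {\itshape weighted parts}. The next lemma is a two-point form of \cite[Lemma 4]{LLR} in which zero weights are allowed.

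\begin{lemma}\label{lem::scaling}
Assume \eqref{eq::maxmin}. Let $x^+,x^-\in\RR^n$, $\delta>0$ and an integer $\ell\ge0$ be such that, for all small $t>0$,
\[
t\cdot x^\pm\in\Omega,\qquad f(t\cdot x^+)\ge\delta t^\ell,\qquad f(t\cdot x^-)=0.
\]
Then some $P_{ij}$ has a weighted part $P$, of weight at most $\ell$, which has different signs at $x^+$ and $x^-$ and which satisfies $P(x^+)-P(x^-)\ge\delta$ if its weight is $\ell$.
\end{lemma}
\begin{proof}
For small $t$, choose $i$ attaining the maximum at $t\cdot x^+$, and then $j\in J_i$ attaining the minimum at $t\cdot x^-$. This gives
\[
P_{ij}(t\cdot x^+)\ge\delta t^\ell,\qquad P_{ij}(t\cdot x^-)\le0.
\]
One pair $(i,j)$ works along a sequence $t\to0$. Let $P$ be the weighted part of this $P_{ij}$ of least weight $\ell'$ among those which do not vanish at both $x^+$ and $x^-$. By the first inequality, $P$ exists and $\ell'\le\ell$. Divide both inequalities by $t^{\ell'}$ and let $t\to0$. We get $P(x^+)\ge0\ge P(x^-)$, and $P(x^+)\ge\delta$ if $\ell'=\ell$.
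\end{proof}

\subsection{The Mayr--Meyer binomials}

A set of pairs of monomials generates a {\itshape congruence}, namely the smallest equivalence relation on monomials which contains these pairs and is preserved under multiplication by monomials.

\begin{theorem}[{\cite[Lemmas 6 and 8]{MM}}; see also \cite{BS}]\label{th::MM}
Let $k\ge1$ and $E:=2^{2^k}$. There are $O(k)$ pairs of monomials of degree at most five in variables $\eta=(\eta_1,\ldots,\eta_N)$, with $N=O(k)$, whose congruence has the following property. The monomials which are congruent to $\eta_1\eta_3$ and divisible by $\eta_1$ or $\eta_2$ are exactly $\eta_1\eta_3$ and $\eta_2\eta_3\eta_4^E$.
\end{theorem}

In the notation of \cite{MM}, $\eta_1,\ldots,\eta_4$ are the top-level symbols $S,F,C_1,B_1$. We need a consequence with linear entries which is local at $\eta=0$. A {\itshape syzygy} of vectors $g_0,\ldots,g_M\in\RR[\eta]^L$ is a tuple $(\chi_0,\ldots,\chi_M)$ of polynomials with $\sum_i\chi_ig_i=0$.

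\begin{corollary}\label{cor::syz}
With $k$, $E$ and $\eta$ as above, there are vectors $g_0,\ldots,g_M\in\RR[\eta]^L$, with $L,M=O(k)$ and with entries of degree at most one, such that
\begin{enumerate}[\upshape (i)]
\item there is a syzygy with $\chi_0=1$;
\item every syzygy whose entries have degree at most $E$ satisfies $\chi_0(0)=0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Put $p_0:=\eta_1\eta_3$ and $p_1:=\eta_2$, and let $p_2,\ldots,p_{M'}$ be the differences of the pairs in Theorem \ref{th::MM}. Since $p_0$ is congruent to a multiple of $\eta_2$, it lies in the ideal $(p_1,\ldots,p_{M'})$.

Let $\Lambda(P)$ be the sum of the coefficients in $P$ of the monomials congruent to $\eta_1\eta_3$. The functional $\Lambda$ vanishes on $(p_2,\ldots,p_{M'})$. By Theorem \ref{th::MM}, $\Lambda(\chi_0p_0)=\chi_0(0)$, and $\Lambda(\chi_1p_1)$ is the coefficient of $\eta_3\eta_4^E$ in $\chi_1$. Hence
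\begin{equation}\label{eq::local}
\sum_{i=0}^{M'}\chi_ip_i=0\quad\text{and}\quad\deg\chi_1\le E\qquad\Longrightarrow\qquad\chi_0(0)=0.
\end{equation}

Take the free $\RR[\eta]$-module with one basis vector $[\mu]$ for each monomial $\mu$ which divides a monomial of some $p_i$. Its rank $L$ is $O(k)$. For $i\le M'$, let $g_i$ be obtained from $p_i$ by replacing each monomial $\mu$ by $[\mu]$. For each basis vector $[\mu]$ with $\mu\ne1$, choose a variable $\eta_j$ dividing $\mu$ and append the vector $[\mu]-\eta_j[\mu/\eta_j]$ to the list. Modulo the appended vectors we have $[\mu]=\mu[1]$, so they generate the kernel of the homomorphism $[\mu]\mapsto\mu$. This proves (i). Applying the homomorphism to a syzygy and using \eqref{eq::local} proves (ii).
\end{proof}

\section{Generic continuous selections}\label{sec::generic}

In this section, we show that large degrees do not occur generically. We identify an $r$-tuple of polynomials of degree at most $d$ in $n$ variables with its vector of coefficients.

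\begin{theorem}\label{th::generic}
For all $n,d,r\ge1$, there is an open and dense semi-algebraic set $\mathscr U$ of such tuples with the following property. If $(f_1,\ldots,f_r)\in\mathscr U$, then every $f\in\mc(f_1,\ldots,f_r)$ has a max-min representation on $\RR^n$ of degree at most $2\lfloor d/2\rfloor+1\le d+1$. Its graph has a description of at most the same degree.
\end{theorem}
\begin{proof}
Let $F_i(x_0,x):=x_0^df_i(x/x_0)$ be the homogenizations. For $I\subseteq\{1,\ldots,r\}$ with at least two elements and with least element $i_0$, consider the map $(F_i-F_{i_0})_{i\in I\setminus\{i_0\}}$. Restrict it to $\{x_0=1\}$ and to $\{x_0=0,\ x\ne0\}$. At each point of these sets some monomial of degree $d$ is nonzero, so the derivative with respect to the coefficients is surjective. By Theorem \ref{th::sard}, there is an open and dense semi-algebraic set $\mathscr U$ on which $0$ is a regular value of all these restrictions.

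Fix a tuple in $\mathscr U$ and a selection $f$. The function $F:=x_0^df(x/x_0)$ is a continuous selection of the $F_i$ on $H:=\{x_0>0\}$. Let $\Sigma$ be the unit sphere of $\RR^{n+1}$, and let $\xi\in\Sigma\cap\overline H$. Group the indices $i$ according to the value $F_i(\xi)$. On a small ball $B$ around $\xi$, the different groups take their values in disjoint open intervals. Since $B\cap H$ is connected, $F$ selects from a single group $I$ there.

By homogeneity and the choice of $\mathscr U$, the functions $x_0$ and $F_i-F_{i_0}$, $i\in I\setminus\{i_0\}$, have independent differentials at $\xi$. They are therefore among the coordinates of a diffeomorphism from an open neighborhood $N_\xi\subseteq B$ of $\xi$ onto a box. The image of $N_\xi\cap H$ is convex. Theorem \ref{th::affine}, applied to $F-F_{i_0}$ in these coordinates, shows that $F=L_\xi$ on $N_\xi\cap H$ for some max-min $L_\xi$ of the $F_i$.

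Choose a closed polyhedral cone $C_\xi$ which has $\xi$ in its interior and satisfies $C_\xi\cap\Sigma\subseteq N_\xi$. It is the zero set of a function $\rho_\xi$ which is the maximum of $0$ and finitely many linear forms. Finitely many of these cones cover $\Sigma\cap\overline H$, and we keep only those. The function $L_\xi-F$ is bounded on $\Sigma\cap H$, and $\rho_\xi$ has a positive lower bound on $\Sigma\setminus N_\xi$. Hence, for a large constant $K$,
\[
L_\xi-K\rho_\xi\le F\quad\text{on }\Sigma\cap H,
\]
with equality on $C_\xi\cap\Sigma\cap H$. Since $\|(1,x)\|^{d-1}\le(1+\|x\|^2)^{\lfloor d/2\rfloor}$, homogeneity gives
\[
f(x)=\max_\xi\Big\{L_\xi(1,x)-K\rho_\xi(1,x)(1+\|x\|^2)^{\lfloor d/2\rfloor}\Big\}.
\]
This expands into a representation \eqref{eq::maxmin} of the stated degree. The polynomials $x_{n+1}-P_{ij}(x)$ then describe the graph of $f$.
\end{proof}

\begin{remark}
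For even $d$, the degree $d+1$ in the representation cannot be lowered, already for $n=1$ and $r=2$. The pairs for which $f_2-f_1$ has degree $d$ and a simple real root form a nonempty open set. For the selection $f$ which switches from $f_1$ to $f_2$ at such a root, $f(x)/x^d$ has different limits at $+\infty$ and $-\infty$. For a max-min of polynomials of degree at most $d$, the two limits agree.
\end{remark}

\section{Concealing variables from polynomials of low degree}\label{sec::conceal}

The idea of this section is to store a real number as the value of a polynomial $W(T)$ at the real root of $T^m-\theta$. The coordinates are $\theta$ and the coefficients of $W$. A polynomial in these coordinates treats the $m$ roots symmetrically, and if its degree in $W$ is less than $m$, then large values of $W$ at the non-real roots mask the stored number.

Let $v$ and $u$ be tuples of variables, where $u$ may be empty. Let $\psi_1,\ldots,\psi_J\in\RR[v,u]$ have degree at most two, and let $q(X_1,X_2,X_3)$ be one of the forms $X_1^2\pm X_2^2\pm X_3^2$. Introduce triples of variables $a_1,\ldots,a_J$, and put
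\[
a:=(a_1,\ldots,a_J),\qquad w:=(u,a),\qquad\Psi_j(v,w):=\psi_j(v,u)-q(a_j).
\]
Let $\mathcal S$ be the set of real solutions of $\Psi_1=\cdots=\Psi_J=0$. The variables $w$ are the ones to be concealed.

Fix an odd integer $m\ge3$. Let $W=(W_0,\ldots,W_{m-1})$ consist of $m$ copies of $w$, put $W(T):=\sum_lW_lT^l$, and define
\[
\mathcal S_m:=\{(\theta,v,W)\text{ real}:\ T^m-\theta\text{ divides }\Psi_j(v,W(T))\text{ for all }j\}.
\]
Let $\zeta$ be a primitive $m$-th root of unity. When $\theta=\tau^m$ with $\tau>0$, we use the {\itshape blocks} $w^{(i)}:=W(\zeta^i\tau)$, indexed by $i$ modulo $m$, as new coordinates. The inverse change of coordinates is
\begin{equation}\label{eq::fourier}
\theta=\tau^m,\qquad W_l=\frac{1}{m\tau^l}\sum_{i=0}^{m-1}\zeta^{-il}w^{(i)}.
\end{equation}
The tuple $W$ is real if and only if $w^{(-i)}=\overline{w^{(i)}}$ for all $i$. The divisibility conditions say that $\Psi_j(v,w^{(i)})=0$ for all $i$ and $j$.

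\begin{definition}
An element of $\CC[\tau,\tau^{-1},v,w^{(0)},\ldots,w^{(m-1)}]$ is {\itshape reduced} if it has degree at most one in the first variable of each triple $a_j^{(i)}$. It is {\itshape admissible} if it is reduced, has total degree less than $m$ in the blocks, and is invariant under the {\itshape shift}
\[
\tau\mapsto\zeta\tau,\qquad v\mapsto v,\qquad w^{(i)}\mapsto w^{(i+1)}.
\]
\end{definition}

The polynomial $-\Psi_j(v,w^{(i)})$ is monic of degree two in the first variable of $a_j^{(i)}$, and it involves no other triple. So every element of the above ring has a unique reduced remainder modulo these $mJ$ polynomials. For $P\in\RR[\theta,v,W]$, we denote by $\widehat P$ the remainder of $P$ after the substitution \eqref{eq::fourier}.

\begin{lemma}\label{lem::normal}
Let $P\in\RR[\theta,v,W]$ have degree less than $m$ in $W$.
\begin{enumerate}[\upshape (i)]
\item $P=\widehat P$ at the points of $\mathcal S_m$ with $\theta>0$.
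\item The degree of $\widehat P$ in $v$ and the blocks is at most $\deg P$.
\item $\widehat P$ is admissible. So are its homogeneous parts for any grading which gives $\tau$ degree zero and treats all blocks alike.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) holds by construction. A division step replaces the square of a block variable by a polynomial of degree at most two. It therefore raises neither the degree in (ii) nor the degree in the blocks. The shift fixes the right-hand sides of \eqref{eq::fourier}, permutes the polynomials $\Psi_j(v,w^{(i)})$, and maps reduced elements to reduced elements. By uniqueness of the remainder, it fixes $\widehat P$. It also preserves every grading of the stated kind.
\end{proof}

Let $\Gamma$ be the set of complex points $(u,a)$ with $q(a_1)=\cdots=q(a_J)=0$. Let $\mathcal Z$ be the set of tuples $\xi=(\xi^{(0)},\ldots,\xi^{(m-1)})\in\Gamma^m$ such that
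\[
\xi^{(0)}=0,\qquad\xi^{(-i)}=\overline{\xi^{(i)}}\quad\text{for all }i,
\]
and such that, for $i\ne0$, none of the $J$ triples of $\xi^{(i)}$ is zero. The next proposition says that setting the real block to zero does not destroy an admissible element.

\begin{proposition}\label{prop::generic}
Let $\mathcal Q$ be a finite set of nonzero admissible elements, and let $\beta>0$. There are $\tau\in(0,\beta)$ and $\xi\in\mathcal Z$ such that $Q(\tau,\cdot,\xi)$ is a nonzero polynomial in $v$ for every $Q\in\mathcal Q$.
\end{proposition}
\begin{proof}
View $Q\in\mathcal Q$ as a polynomial in the blocks with coefficients in $\CC[\tau,\tau^{-1},v]$. A monomial of $Q$ has degree less than $m$, so it misses some block. The set of monomials of $Q$ is invariant under cyclic permutation of the blocks. Hence some monomial misses $w^{(0)}$, and $Q_0:=Q|_{w^{(0)}=0}$ is nonzero and reduced.

We claim that $Q_0$ does not vanish identically when its blocks range over $\Gamma^{m-1}$. Give generic values to all variables except the first variables of the triples. Then $Q_0$ becomes a nonzero polynomial of degree at most one in each remaining variable. On $\Gamma^{m-1}$, these variables take two distinct values each, independently of one another. Such a polynomial cannot vanish on such a grid, which proves the claim.

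The complex cone $\{q=0\}$ is linearly isomorphic to $\{(X^2,XY,Y^2):X,Y\in\CC\}$. So $\Gamma$ is the image of a complex affine space under a polynomial map $\pi$. Since $q$ is real, $\Gamma$ is also the image of the map $\overline\pi$ with conjugate coefficients. For $1\le i\le(m-1)/2$, substitute $w^{(i)}=\pi(\alpha_i)$ and $w^{(-i)}=\overline\pi(\alpha_i')$ in $Q_0$. By the claim, the result is a nonzero polynomial in $\tau^{\pm1},v,\alpha,\alpha'$. It is therefore nonzero on an open and dense subset of
\[
\{(\tau,v,\alpha,\alpha'):\ 0<\tau<\beta,\ v\text{ real},\ \alpha'=\overline\alpha\}.
\]
The condition that no triple of any $\pi(\alpha_i)$ vanishes is also open and dense. A point in the intersection of these finitely many sets gives $\tau$ and $\xi$.
\end{proof}

Every real solution can be stored in a way that approaches a prescribed $\xi\in\mathcal Z$ at infinity.

\begin{proposition}\label{prop::lift}
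Let $\tau>0$, $\xi\in\mathcal Z$ and $(v,w)\in\mathcal S$. There are points $(\tau^m,v,W^\lambda)\in\mathcal S_m$, $\lambda>0$, with $W^\lambda(\tau)=w$, whose blocks $(u_\lambda^{(i)},a_\lambda^{(i)})$ satisfy
\[
\lim_{\lambda\to\infty}\big(\lambda^{-1}u_\lambda^{(i)},\ \lambda^{-2}a_\lambda^{(i)}\big)=\xi^{(i)},\qquad i=0,\ldots,m-1.
\]
\end{proposition}
\begin{proof}
Take $w$ as block $0$. For $1\le i\le(m-1)/2$, write $\xi^{(i)}=(u^*,a_1^*,\ldots,a_J^*)$. Each $a_j^*$ is a nonzero isotropic vector of the nondegenerate form $q$. So there is $a_j'\in\CC^3$ with $q(Xa_j^*+Ya_j')=XY$ for all $X,Y\in\CC$. Let block $i$ consist of $\lambda u^*$ and the triples
\[
\lambda^2a_j^*+\lambda^{-2}\psi_j(v,\lambda u^*)\,a_j',\qquad j=1,\ldots,J.
\]
This block solves all equations $\Psi_j=0$. It has the required limit because $\psi_j(v,\lambda u^*)=O(\lambda^2)$. Take its conjugate as block $-i$, and define $W^\lambda$ by \eqref{eq::fourier}.
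\end{proof}

\section{Lower bounds for semi-algebraic descriptions}\label{sec::descr}

Our first application conceals on which sheet of a hyperboloid a point lies. This forces degree $m$. A substitution of $e$-th powers then multiplies the bound by $e$.

Let $m\ge3$ be odd, let $e\ge1$, and let $q:=X_1^2-X_2^2-X_3^2$. We work in $\RR^{3m+3}$ with coordinates $x=(\theta,s,\gamma,Y_1,\ldots,Y_{3m})$. Let $W(T)$ be the triple of polynomials of degree less than $m$ whose $3m$ coefficients are
\[
A_\ell:=Y_\ell^e-\gamma,\qquad\ell=1,\ldots,3m.
\]
Let $\sum_{l<m}F_lT^l$ be the remainder of $s-q(W(T))$ modulo $T^m-\theta$. Each $F_l$ is a polynomial in $x$ of degree at most $2e+1$. Put
\[
p:=s^2(1-\theta^2)-m\sum_{l=0}^{m-1}F_l^2,
\]
so that $\deg p\le4e+2$.

Let $\tau$ be the real $m$-th root of $\theta$, and let $\varphi(x)$ be the first coordinate of $W(\tau)$. The function $\varphi$ is continuous. If $p(x)>0$, then $s\ne0$, $|\tau|<1$ and
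\[
|s-q(W(\tau))|=\Big|\sum_lF_l\tau^l\Big|\le\Big(m\sum_lF_l^2\Big)^{1/2}<|s|.
\]
If in addition $s>0$, then $q(W(\tau))>0$ and hence $\varphi(x)\ne0$. Consequently,
\[
C:=\{x:\ p(x)>0,\ s>0,\ \varphi(x)>0\}
\]
is a union of connected components of $\{p>0\}$. Let $f:=p$ on $C$ and $f:=0$ elsewhere. Since $p$ vanishes on the boundary of $C$, we have $f\in\mc(0,p)$.

\begin{proposition}\label{prop::pair}
Let $\mathcal P\subset\RR[x]$ be a finite set of polynomials of degree less than $me$ in $Y$, and let $0<\beta<1$. There are points $x^+\in C$ and $x^-\notin C$, with the same coordinate $\theta\in(0,\beta)$, at which every member of $\mathcal P$ has the same sign.
\end{proposition}
\begin{proof}
We set $s=1$ and use Section \ref{sec::conceal} with $v=\gamma$, $u$ empty, $J=1$ and $\psi_1=1$. By means of $Y_\ell^e=A_\ell+\gamma$, write each $P\in\mathcal P$ as
\[
P|_{s=1}=\sum_{\alpha\in\{0,\ldots,e-1\}^{3m}}Y^\alpha P_\alpha(\theta,\gamma,W),
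\]
where each $P_\alpha$ has degree less than $m$ in $W$. If all $\widehat{P_\alpha}$ are zero, then $P$ vanishes at both points constructed below, and we discard it. Otherwise, let
\[
\nu:=\max\big\{|\alpha|/e+\deg\widehat{P_\alpha}:\ \widehat{P_\alpha}\ne0\big\},
\]
where $|\alpha|=\sum_\ell\alpha_\ell$ and the degree is taken in $\gamma$ and the blocks. Let $Q_\alpha$ be the homogeneous part of $\widehat{P_\alpha}$ of degree $\nu-|\alpha|/e$, which is zero unless $\alpha$ attains the maximum. The $Q_\alpha$ are admissible and not all zero.

Apply Proposition \ref{prop::generic} to the nonzero $Q_\alpha$ for all $P$, together with the linear forms $A_\ell-A_{\ell'}$, $\ell\ne\ell'$, which are admissible after the substitution \eqref{eq::fourier}. We obtain $\tau\in(0,\beta)$ and $\xi\in\mathcal Z$. Let $A_1^*,\ldots,A_{3m}^*$ be the coefficients that \eqref{eq::fourier} assigns to $(\tau,\xi)$. They are real and pairwise distinct. For $\gamma_0>\max_\ell|A_\ell^*|$, put
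\[
\Phi_P(\gamma_0):=\sum_\alpha Q_\alpha(\tau,\gamma_0,\xi)\prod_{\ell=1}^{3m}(\gamma_0+A_\ell^*)^{\alpha_\ell/e}.
\]
Analytic continuation once around $-A_\ell^*$ multiplies the term of index $\alpha$ by $\exp(2\pi\sqrt{-1}\,\alpha_\ell/e)$. So the terms transform by distinct characters of $(\mathbb Z/e\mathbb Z)^{3m}$. At least one term is nonzero, and distinct characters are linearly independent. Thus the analytic function $\Phi_P$ is not identically zero. Fix $\gamma_0$ at which none of the $\Phi_P$ vanishes.

Apply Proposition \ref{prop::lift} to the two solutions $w=(\pm1,0,0)$. The equation $q(w)=1$ does not involve $\gamma$, so we are free to take $\gamma=\lambda^2\gamma_0$. For both signs, $\lambda^{-2}(A_\ell+\gamma)$ tends to $A_\ell^*+\gamma_0>0$. For large $\lambda$, let $Y_\ell$ be the positive $e$-th root of $A_\ell+\gamma$. This defines points $x_\lambda^\pm$ at which $s=1$, all $F_l$ vanish, $p=1-\tau^{2m}>0$ and $\varphi=\pm1$. Hence $x_\lambda^+\in C$ and $x_\lambda^-\notin C$. By Lemma \ref{lem::normal}(i),
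\[
\lim_{\lambda\to\infty}\lambda^{-2\nu}P(x_\lambda^\pm)=\Phi_P(\gamma_0)\ne0
\]
for both signs. So every large $\lambda$ gives the required points.
\end{proof}

\begin{theorem}\label{th::descr}
Let $m\ge3$ be odd, let $e\ge1$, and let $C$ and $f\in\mc(0,p)$ be as above. Let $\Omega$ be any neighborhood of the origin of $\RR^{3m+3}$.
\begin{enumerate}[\upshape (i)]
\item Every description of $C=\{f\ne0\}$ on $\Omega$ has degree at least $me$.
\item If $m\ge5$, then $f$ has no max-min representation on $\Omega$.
\end{enumerate}
\end{theorem}
\begin{proof}
Give $\theta,Y_\ell,\gamma,s$ the weights $0,1,e,2e$. Then $C$ is invariant under $x\mapsto t\cdot x$, and $f(t\cdot x)=t^{4e}f(x)$. If $\beta$ is small enough, the points of Proposition \ref{prop::pair} satisfy $t\cdot x^\pm\in\Omega$ for all small $t$.

(i) Given finitely many polynomials of degree less than $me$, apply Proposition \ref{prop::pair} to all their weighted parts. For small $t$, the sign of a polynomial at $t\cdot x^\pm$ is the sign of its first weighted part that does not vanish at $x^\pm$, or zero if there is none. So the given polynomials have the same signs at $t\cdot x^+\in C$ and at $t\cdot x^-\notin C$.

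(ii) Given a representation, apply Proposition \ref{prop::pair} to the weighted parts of weight at most $4e$ of its polynomials. Their degree in $Y$ is at most $4e<me$. The resulting points contradict Lemma \ref{lem::scaling} with $\ell=4e$ and $\delta=f(x^+)$.
\end{proof}

\begin{corollary}\label{cor::nd}
For $n\ge12$ and $d\ge6$, there are a polynomial $p$ of degree at most $d$ in $n$ variables and a function $f\in\mc(0,p)$ such that every description of the graph of $f$ has degree at least
\[
\frac{(n-8)(d-5)}{12}.
\]
The same bound holds for some connected component of $\{p>0\}$.
\end{corollary}
\begin{proof}
Let $m$ be the largest odd integer with $3m+3\le n$, and let $e:=\lfloor(d-2)/4\rfloor$. Then $m\ge\max\{3,(n-8)/3\}$ and $e\ge\max\{1,(d-5)/4\}$. Use the above $p$ and $f$ with dummy variables added. These can be set to zero in any description. Setting the last coordinate to zero in a description of the graph gives a description of $\{f=0\}$, and hence of $C$. Descriptions of all the finitely many components of $\{p>0\}$ also combine into a description of $C$. Both claims now follow from Theorem \ref{th::descr}(i).
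\end{proof}

\begin{remark}
By Theorem \ref{th::descr}(ii), the failure of the Pierce--Birkhoff conjecture found in \cite{LLR} occurs already with two selection functions. This special case is equivalent to the Separation conjecture stated in \cite[Conjecture 3]{LMSS}, see \cite[Proposition 1.5]{LMSS}.
\end{remark}

\section{Lower bounds for max-min representations}\label{sec::maxmin}

This section is devoted to our main result.

\begin{theorem}\label{th::main}
There is an absolute constant $c_0>0$ such that, for every sufficiently large $n$, there is a CSP function $f:\RR^n\to\RR$ with the following properties.
\begin{enumerate}[\upshape (i)]
\item $f$ is a continuous selection of two polynomials of degree at most four.
\item $f$ has a max-min representation on $\RR^n$.
\item The origin is a critical point of $f$, and every max-min representation of $f$ on a neighborhood of the origin has degree at least $2^{2^{c_0n}}$.
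\end{enumerate}
The same holds with {\upshape(i)} replaced by
\begin{enumerate}
\item[\upshape(i$'$)] $f$ is a continuous selection of $O(n)$ polynomials of degree at most two.
\end{enumerate}
\end{theorem}

We prove both versions together by means of a parameter $\kappa$, which is $2$ for (i) and $1$ for (i$'$). Fix $k\ge1$, and take $E=2^{2^k}$ and $g_0,\ldots,g_M$ from Corollary \ref{cor::syz}, together with a syzygy $\chi$ such that $\chi_0=1$. Let $G(\eta)$ be the matrix with rows $g_i(\eta)$, and let $\mathbf e_0:=(1,0,\ldots,0)^T\in\RR^{M+1}$.

Here is the idea. The piece selected by $f$ will depend on a number $z$ which enters the coordinates through the vector $y=G(\eta)\omega+z\mathbf e_0$, where both $z$ and $\omega$ are concealed. To remove $\omega$ from $y$, one has to apply a syzygy $\chi'$, which returns $\chi_0'(\eta)z$. If $\chi'$ has low degree, then $\chi_0'(\eta)$ tends to zero with $\eta$. The resulting polynomial is then too small to serve in a max-min representation.

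\subsection{The construction}

In the notation of Section \ref{sec::conceal}, let
\[
v:=(\eta,y,s,s_1,s_2),\qquad u:=(\omega,b,c,z),
\]
where $y=(y_0,\ldots,y_M)$, $\omega=(\omega_1,\ldots,\omega_L)$, and $s,s_1,s_2,b,c,z$ are scalars. Give $\eta$ weight $0$, give $b,c,z$ weight $1$, and give $y,s,s_1,s_2,\omega$ weight $2$. Let $R_0,\ldots,R_M$ be the entries of $y-G(\eta)\omega-cz\,\mathbf e_0$, and put
\[
R_{M+1}:=s-b^2,\qquad R_{M+2}:=s_1-c^2,\qquad R_{M+3}:=s_2-c^{2-\kappa}z^\kappa+cb.
\]
For a number $\varepsilon>0$ to be fixed below, let $\psi_1,\ldots,\psi_J$ be the polynomials
\[
\varepsilon s\pm R_i\quad(0\le i\le M+3),\qquad c^2-b^2,\qquad c^2-z^2.
\]
They have degree at most two and weight two. Finally, put
\[
\Pi(v):=16\Big(\Big(\sum_{i=0}^M\chi_i(\eta)y_i\Big)^\kappa-s_1^{\kappa-1}s_2\Big),
\]
which has weight $2\kappa$.

\begin{lemma}\label{lem::robust}
There is $\varepsilon\in(0,1/4)$ with the following property. If a real point $(v,u)$ satisfies $\|\eta\|\le1$, $s\ne0$ and $\psi_j(v,u)\ge-\varepsilon|s|$ for all $j$, then $s>0$ and $|\Pi(v)|\ge s^\kappa$.
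\end{lemma}
\begin{proof}
Let $0<\varepsilon<1/4$. The assumptions give $|R_i|\le2\varepsilon|s|$ for all $i$. From $R_{M+1}$ we get $s>0$ and $b^2\ge s/2$. The last two polynomials $\psi_j$ then give
\[
c^2\ge b^2-\varepsilon s\ge s/4\ge\varepsilon s,\qquad\max\{b^2,z^2\}\le c^2+\varepsilon s\le2c^2.
\]
In particular, $|cb|\ge s/3$. Since $\chi$ is a syzygy with $\chi_0=1$, we have $\sum_i\chi_iy_i=cz+\sum_{i\le M}\chi_iR_i$. So the three numbers $\sum_i\chi_iy_i$, $s_1$, $s_2$ differ by at most $K_1\varepsilon s$ from
\[
cz,\qquad c^2,\qquad c^{2-\kappa}z^\kappa-cb,
\]
respectively, and the latter are at most $4c^2$ in absolute value. It follows that
\[
\big|\Pi(v)/16-c^{2\kappa-1}b\big|\le K_2\,\varepsilon s\,c^{2\kappa-2}.
\]
Here $K_1$ and $K_2$ depend only on the maximum of $\sum_i|\chi_i|$ on the unit ball. If $K_2\varepsilon\le1/12$, we obtain $|\Pi(v)|\ge4s\,c^{2\kappa-2}\ge s^\kappa$.
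\end{proof}

Fix such an $\varepsilon$. We apply Section \ref{sec::conceal} with $q:=X_1^2+X_2^2+X_3^2$ and $m:=5$. For each $j$, introduce four more variables as the coefficients of a polynomial $\Xi_j(T)$ of degree at most three, and define polynomials $F_{jl}$ by
\[
\Psi_j(v,W(T))-(T^5-\theta)\,\Xi_j(T)=\sum_{l=0}^8F_{jl}T^l.
\]
Our space has the coordinates $x:=(\theta,v,W,\Xi)$, whose number is $O(k)$. Give $\theta$ and $\tau$ weight $0$, the triples $a_j$ weight $1$, and $\Xi$ weight $2$. The copies $W_l$ and the blocks inherit the weights of $w$. Then each $F_{jl}$ has degree at most two and weight two. With $K:=9/\varepsilon$, put
\[
h:=\begin{cases}
\min\Big\{1-\|\eta\|^2-\theta^2,\ \min\limits_{j,l,\pm}\,(s\pm KF_{jl})\Big\}&\text{if }\kappa=1,\\[2mm]
s^2(1-\|\eta\|^2-\theta^2)-K^2\sum\limits_{j,l}F_{jl}^2&\text{if }\kappa=2,
\end{cases}
\]
and
\begin{equation}\label{eq::f}
f:=\max\{0,\min\{h,\Pi\}\}.
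\end{equation}

\begin{proposition}\label{prop::selection}
We have $f=h$ on $\{h>0,\ \Pi>0\}$ and $f=0$ elsewhere.
\end{proposition}
\begin{proof}
It suffices to show that $|\Pi|\ge h$ wherever $h>0$. At such a point, $\|\eta\|^2+\theta^2<1$, $s\ne0$, and $|F_{jl}|\le\varepsilon|s|/9$ for all $j,l$. Let $\tau\in(-1,1)$ be the real fifth root of $\theta$, and write $W(\tau)=(u,a)$. Then
\[
\psi_j(v,u)=q(a_j)+\sum_{l=0}^8F_{jl}\tau^l\ge-\varepsilon|s|.
\]
Lemma \ref{lem::robust} gives $|\Pi|\ge s^\kappa\ge h$.
\end{proof}

\subsection{Polynomials in the unconcealed variables}

Let $V$ be the set of real $v$ for which some real $u$ makes all $\psi_j(v,u)$ positive. This set is open. It contains the points
\begin{equation}\label{eq::test}
v^\pm=(\eta,y,s,s_1,s_2)=\big(\eta,\ G(\eta)\omega+z\mathbf e_0,\ b^2,\ 1,\ z^\kappa\mp b\big)
\end{equation}
for all $\eta$, all $\omega$, $0\le z\le1/2$ and $0<b\le1/2$. Indeed, all $R_i$ vanish there for $u=(\omega,\pm b,1,z)$. At these points $\Pi(v^\pm)=\pm16b$.

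For $Q\in\RR[v]$, let $\deg'Q$ be its degree in $(y,s,s_1,s_2)$. The next proposition shows that no finite set of low-degree polynomials in $v$ can take the place of $\Pi$.

\begin{proposition}\label{prop::visible}
Let $\mathcal Q$ be a finite set of nonzero polynomials $Q\in\RR[v]$ with $\deg Q\le E$ and $\deg'Q\le\kappa$, and let $\beta>0$. There are points $v^+,v^-\in V$ which differ only in the coordinate $s_2$, satisfy
\[
\|\eta\|<\beta,\qquad s>0,\qquad\Pi(v^+)>0>\Pi(v^-),
\]
and are such that each $Q\in\mathcal Q$ has one of the following properties:
\begin{enumerate}[\upshape (a)]
\item $Q(v^+)Q(v^-)>0$;
\item $\deg'Q=\kappa$ and $|Q(v^+)-Q(v^-)|<s^\kappa/2$.
\end{enumerate}
\end{proposition}
\begin{proof}
We may assume that $\mathcal Q$ is nonempty. We choose the parameters of \eqref{eq::test} one after another, and then perturb the two points.

{\itshape Step 1: the choice of $b$.}
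Let $\mathcal V$ be the space of real polynomials $\phi(z,\sigma)$ of degree at most $\kappa$ in which the monomial $z^\kappa$ does not occur. Let $\|\phi\|_1$ be the sum of the absolute values of the coefficients. The substitution $\sigma=z^\kappa$ is injective on $\mathcal V$. Indeed, it sends the basis $1,\sigma$ to $1,z$ if $\kappa=1$, and the basis $1,z,\sigma,z\sigma,\sigma^2$ to $1,z,z^2,z^3,z^4$ if $\kappa=2$. Hence the continuous function
\[
(\phi_Q)_{Q\in\mathcal Q}\longmapsto\max_{0\le z\le1/2}\ \min_{Q\in\mathcal Q}|\phi_Q(z,z^\kappa)|
\]
is positive on the product of the unit spheres of $\mathcal V$. By compactness, there is $\varrho\in(0,1]$ such that every family $(\phi_Q)_{Q\in\mathcal Q}$ in $\mathcal V$ admits $z\in[0,1/2]$ with
\begin{equation}\label{eq::rho}
|\phi_Q(z,z^\kappa)|\ge\varrho\|\phi_Q\|_1\quad\text{for all }Q\in\mathcal Q.
\end{equation}
We fix $b:=\varrho/4$.

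{\itshape Step 2: a syzygy.}
For $Q\in\mathcal Q$, put
\[
Q^\flat(\eta,\omega,z,\sigma):=Q\big(\eta,\ G(\eta)\omega+z\mathbf e_0,\ b^2,\ 1,\ \sigma\big).
\]
Let $\mathcal Q_0$ be the set of those $Q$ for which the polynomial $Q^\flat$ does not involve $\omega$. Let $\mu_Q(\eta)$ be the coefficient of $y_0^\kappa$ in $Q$. We claim that
\begin{equation}\label{eq::mu}
\mu_Q(0)=0\quad\text{for all }Q\in\mathcal Q_0.
\end{equation}
Let $H$ be the part of $Q$ which is homogeneous of degree $\kappa$ in $y$. Since $\deg'Q\le\kappa$, it involves only $\eta$ and $y$. The part of $Q^\flat$ of degree $\kappa$ in $(\omega,z)$ is $H(\eta,G(\eta)\omega+z\mathbf e_0)$. Its terms of degree one in $\omega$ add up to
\[
z^{\kappa-1}\sum_{i=0}^M\frac{\partial H}{\partial y_i}(\eta,\mathbf e_0)\,\langle g_i(\eta),\omega\rangle.
\]
For $Q\in\mathcal Q_0$ this sum vanishes. So the polynomials $\frac{\partial H}{\partial y_i}(\eta,\mathbf e_0)$ form a syzygy. They have degree at most $E$, and the one of index $0$ is $\kappa\mu_Q$. Corollary \ref{cor::syz}(ii) now gives \eqref{eq::mu}.

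{\itshape Step 3: the choice of $\eta$ and of a direction $\omega_0$.}
We fix $\eta$ with $\|\eta\|<\beta$ and $\omega_0\in\RR^L$ such that
\begin{enumerate}[\upshape (C1)]
\item $|\mu_Q(\eta)|<b^{2\kappa}/12$ for $Q\in\mathcal Q_0$;
\item $Q^\flat(\eta,\rho\omega_0,z,\sigma)\in\RR[z,\sigma][\rho]$ has positive degree in $\rho$ for $Q\notin\mathcal Q_0$;
\item if $\deg'Q<\kappa$ and $Q$ involves $s_2$, then the coefficient of $s_2$ in $Q$, which is a polynomial in $\eta$ alone, is nonzero at $\eta$.
\end{enumerate}
This is possible because (C1) holds for all small $\eta$ by \eqref{eq::mu}, while (C2) and (C3) hold on an open and dense set of pairs $(\eta,\omega_0)$.

{\itshape Step 4: the choice of $z$ and $\omega$.}
Let $\Theta_Q(z,\sigma)$ be the leading coefficient of $Q^\flat(\eta,\rho\omega_0,z,\sigma)$ as a polynomial in $\rho$, with $\Theta_Q:=0$ if this polynomial is zero. Write
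\[
\Theta_Q=\mu\,(z^\kappa-\sigma)+\phi_Q,\qquad\mu\in\RR,\quad\phi_Q\in\mathcal V.
\]
If $Q\in\mathcal Q_0$, then $\mu=\mu_Q(\eta)$. If $Q\notin\mathcal Q_0$, then (C2) shows that $\Theta_Q$ is nonzero and has degree less than $\kappa$, so that $\mu=0$ and $\phi_Q\ne0$.

Choose $z$ as in \eqref{eq::rho}. Since $|\partial\phi_Q/\partial\sigma|\le2\|\phi_Q\|_1$ on $[-1,1]^2$, we have
\begin{equation}\label{eq::close}
\big|\Theta_Q(z,z^\kappa\mp b)-\phi_Q(z,z^\kappa)\big|\le b\big(|\mu|+2\|\phi_Q\|_1\big).
\end{equation}
Define $v^\pm$ by \eqref{eq::test} with $\omega=\rho\omega_0$ and $\rho$ large. There are two cases for each $Q$.

Suppose first that $\|\phi_Q\|_1>|\mu|$. As $3b<\varrho$, inequalities \eqref{eq::rho} and \eqref{eq::close} show that the two numbers $\Theta_Q(z,z^\kappa\mp b)$ have the same nonzero sign. Hence (a) holds for large $\rho$.

Suppose next that $\|\phi_Q\|_1\le|\mu|$. Then $Q\in\mathcal Q_0$, so $Q(v^\pm)=\Theta_Q(z,z^\kappa\mp b)$. By \eqref{eq::close} and (C1),
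\[
|Q(v^+)-Q(v^-)|\le6b|\mu|<b^{2\kappa}/2=s^\kappa/2.
\]
If $\deg'Q=\kappa$, this is (b). If $\deg'Q<\kappa$, then $\mu=0$ and hence $\Theta_Q=0$. By (C3), $Q$ does not involve $s_2$. We call such a $Q$ exceptional.

{\itshape Step 5: a perturbation.}
Translate $v^+$ and $v^-$ by the same small vector. All the properties obtained so far are preserved, since $V$ is open and the inequalities are strict. The exceptional polynomials are nonzero, so we can choose the translation so that none of them vanishes at $v^+$. Each of them takes the same value at $v^+$ and $v^-$, and therefore satisfies (a).
\end{proof}

\subsection{Proof of Theorem \ref{th::main}}

By Proposition \ref{prop::selection}, $f$ is a continuous selection of $\{0,h\}$, with $\deg h\le4$, if $\kappa=2$. If $\kappa=1$, it is a continuous selection of $O(k)$ polynomials of degree at most two. In both cases \eqref{eq::f} is a max-min representation. Since $f\ge0=f(0)$, the origin is a critical point.

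We show that every max-min representation of $f$ on a neighborhood $\Omega$ of the origin has degree greater than $E/2$. Suppose that \eqref{eq::maxmin} holds with $\deg P_{ij}\le E/2$. Choose $\beta\in(0,1/2)$ such that $\Omega$ contains the ball of radius $2\beta$ around the origin. Let $\mathcal P$ be the set of weighted parts of the $P_{ij}$ of weight at most $2\kappa$.

Every point $(\theta,v,W)\in\mathcal S_5$ extends to a point $x$ at which all $F_{jl}$ vanish. To obtain it, take the coefficients of $T^5,\ldots,T^8$ in $\Psi_j(v,W(T))$ as the coefficients of $\Xi_j$. These are quadratic forms in $W$ of weight two. Substituting them for $\Xi$ turns each $P\in\mathcal P$ into a polynomial in $(\theta,v,W)$ of the same weight and of degree at most $E$. Its degree in $W$ is at most $2\kappa<5$, because all variables in $W$ have positive weight. Denote its reduced remainder by $\widehat P$. Since the $\Psi_j$ have weight two, $\widehat P$ has the same weight as $P$.

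If $\widehat P=0$, then $P$ vanishes at all points used below. Otherwise, consider the grading in which every variable of $u^{(i)}$ has degree $1$, every variable of $a^{(i)}$ has degree $2$, and $\tau,v$ have degree $0$. Let $\nu$ be the degree of $\widehat P$ in this grading, and let $\widehat P_\nu$ be its part of degree $\nu$. By Lemma \ref{lem::normal} and Proposition \ref{prop::generic}, there are $\tau\in(0,\beta)$ and $\xi\in\mathcal Z$ such that all the polynomials
\[
Q_P(v):=\widehat P_\nu(\tau,v,\xi)
\]
are nonzero. They have degree at most $E$. The variables $y,s,s_1,s_2$ have weight two, and if $\nu>0$, then each monomial of $\widehat P_\nu$ contains a block variable, which has positive weight. Therefore
\begin{equation}\label{eq::degree}
\deg'Q_P\le\kappa,\quad\text{with equality only if $P$ has weight $2\kappa$ and $\nu=0$.}
\end{equation}

For each $v\in V$ there is a real $w$ with $(v,w)\in\mathcal S$, since $q$ takes every positive value. Let $x_\lambda(v)$ be the point given by Proposition \ref{prop::lift}, extended by $\Xi$ as above. By Lemma \ref{lem::normal}(i),
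\begin{equation}\label{eq::limit}
\lim_{\lambda\to\infty}\lambda^{-\nu}P(x_\lambda(v))=Q_P(v),\qquad\text{and}\qquad P(x_\lambda(v))=Q_P(v)\ \text{ if }\nu=0.
\end{equation}
In particular, $Q_P$ is real on the nonempty open set $V$, so it has real coefficients.

Apply Proposition \ref{prop::visible} to the polynomials $Q_P$, and put $x^\pm:=x_\lambda(v^\pm)$ with $\lambda$ large. By \eqref{eq::degree} and \eqref{eq::limit}, each $P\in\mathcal P$ either has the same sign at $x^+$ and $x^-$, or has weight $2\kappa$ and satisfies
\[
|P(x^+)-P(x^-)|<s^\kappa/2.
\]

The coordinates of weight zero of $x^\pm$ satisfy $\|\eta\|^2+\theta^2<2\beta^2<1/2$. Hence $t\cdot x^\pm\in\Omega$ for small $t>0$. All $F_{jl}$ vanish at $t\cdot x^\pm$, and $\Pi(t\cdot v^+)>0>\Pi(t\cdot v^-)$. So Proposition \ref{prop::selection} gives
\[
f(t\cdot x^+)=h(t\cdot x^+)\ge t^{2\kappa}s^\kappa/2,\qquad f(t\cdot x^-)=0
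\]
for small $t$. This contradicts Lemma \ref{lem::scaling} with $\ell=2\kappa$ and $\delta=s^\kappa/2$.

Finally, the number of variables is at most $K_0k$ for an absolute constant $K_0$. Given a large $n$, take $k:=\lfloor n/K_0\rfloor$ and add dummy variables, which can be set to zero in any representation. The degree of a representation near the origin then exceeds $E/2\ge2^{2^{k-1}}$. This is at least $2^{2^{c_0n}}$ for $c_0:=1/(2K_0)$ and large $n$. \qed

\section{Conclusions}\label{sec::con}

We have studied the degrees needed in two kinds of formulas for CSP functions. For generic selection functions of degree at most $d$, degree $d+1$ suffices for both, on the whole space. Without genericity, a description of the graph can require degree of order $nd$. A max-min representation, when it exists, can require degree doubly exponential in $n$, even near a single critical point. The latter happens for two selection functions of degree at most four, and for $O(n)$ selection functions of degree at most two.

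We have not proved upper bounds that match either lower bound. In particular, the method of Section \ref{sec::conceal} spends at least $m$ variables to defeat polynomials of degree less than $m$, so it does not decide whether descriptions can require a degree superlinear in $n$ for fixed $d$. The case of two cubic selection functions is also not covered by our examples.

\end{document}
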